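# The Rate Loss of Soft Parity Constraints on the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ikeda, Tanaka, and Amari replace the parity checks of a code by soft constraints of finite strength ρ, and argue heuristically that a constant ρ leaves the bitwise decisions unchanged. We study how far this can hold on the binary symmetric channel, for exact marginalization and full-rank parity-check matrices. We prove that no fixed ρ achieves capacity, whichever matrices are used: the gap is at least $\exp(-C(1+\rho)e^{2\rho})$, where $C$ depends only on the channel. When the soft outputs on the information bits must be accurate, we determine the best rate exactly. Its gap to capacity is of order $e^{-4\rho}$, and it is approached by systematic matrices whose average row weight grows arbitrarily slowly. For hard decisions on all bits and large ρ, the same order is optimal among codes that achieve list-decoding capacity, for every choice of their parity-check matrices. For hard decisions with unrestricted codes, our upper and lower bounds do not match.**

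***Index Terms*— channel capacity, hypercontractivity, low-density parity-check (LDPC) codes, mismatched decoding, soft constraints.**

## I. Introduction

A parity check can be enforced exactly, or its violation can be given a finite penalty. Ikeda, Tanaka, and Amari [1] take the second course, because their geometry of LDPC decoding needs strictly positive distributions. Each violated check multiplies the posterior weight by $e^{-2\rho}$, and the bits are decided by maximization of the posterior marginals (MPM). Finite penalties also arise in decoders designed for Ising and probabilistic-bit hardware [2], [3].

Appendix II of [1] asks how large ρ must be. Its rigorous bound grows with the code length. A heuristic argument for regular LDPC codes then gives a bound that does not. For large row weight, this second bound is less than 1 at every rate below capacity. Since such codes approach capacity under optimal decoding [4], [5], it suggests that a single finite ρ costs no rate.

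Several earlier studies are related to this question. Decoding at a mismatched temperature has been analyzed by statistical mechanics [6], [7]. The theory of mismatched decoding gives achievable rates [8] and converses [9] for decoders that maximize a single-letter metric over codewords. Closest to our setting, Scarlett, Martinez, and Guillén i Fàbregas [10] showed that a decoder which samples from a mismatched posterior can lose rate even with optimized codebooks. Our problem differs in two respects. The mismatch depends on the parity-check matrix, and not only on the code. Moreover, bitwise decisions can be correct even when the transmitted word has exponentially small posterior weight.

Limitations of linear maps are also known. A linear source code cannot both compress and be decoded with boundedly many queries per bit [11]. Linear systematic codes obey two-point converses on the erasure channel [12]. Wu [13] bounds the bit error of reconstruction from an exact syndrome in terms of the rate. To our knowledge, none of these results excludes capacity-achieving MPM decoding at finite ρ.

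In this article we exclude it, for the binary symmetric channel (BSC) and all full-rank matrices, sparse or dense. The main step is Theorem 1: if the syndrome is sufficiently close to uniform, the soft-constraint marginals stay close to the prior in mean square. Thus the codes that are best under hard constraints correct almost nothing under soft ones. Theorem 2 gives the resulting gap to capacity. Theorem 3 gives the exact best rate when the soft outputs on the information bits must be accurate. Theorem 4 shows that its order of loss, $e^{-4\rho}$, is also unavoidable for hard decisions on all bits when the code achieves list-decoding capacity.

Section II defines the decoder, and section III studies the distribution of the syndrome. Section IV treats hard decisions for arbitrary matrices. Sections V and VI contain the sharp results, and section VII concludes. The standard inequalities we use are stated in the Appendix.

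## II. Formulation of Decoding with Soft Constraints

### A. Codes and Posterior Distribution

Fix a crossover probability $0<\sigma<1/2$, and put $\beta=\frac12\ln\frac{1-\sigma}{\sigma}$. Vectors are binary, addition is modulo 2, and $|\cdot|$ is the Hamming weight. We write $S$ for entropy, $h$ for binary entropy, and $d(\cdot\|\cdot)$ for binary divergence, all in nats. The capacity is $R_{\rm Sh}=1-h(\sigma)/\ln2$. The letters $C$ and $c$ denote positive constants that depend only on σ and may change from line to line.

As in [1], the parity-check matrix is $H=(H_1\ H_2)\in\mathbb F_2^{K\times N}$, with $H_2$ square and invertible. The first $M=N-K$ bits are the information bits, and the rate is $M/N$. The noise $w$ has law $P=\mathrm{Bern}(\sigma)^N$, and the decoder observes $Hw$. For $\rho>0$, let

$$\nu=\frac1{1+e^{2\rho}},\qquad Q=\mathrm{Bern}(\nu)^K .$$

The soft-constraint posterior of [1, Sec. III-C] is

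$$q(x|y)=\frac{P(x)Q(Hx+y)}{Z(y)},\qquad Z(y)=\sum_xP(x)Q(Hx+y).\tag{1}$$

If $n\sim Q$ is independent of $w$, then $Z$ is the law of $Hw+n$, and $q(\cdot|y)$ is the law of $w$ given $Hw+n=y$. The decoder evaluates (1) at the noiseless syndrome $y=Hw$.

### B. Hard and Soft Errors

Let $q_i(y)=q(x_i=1|y)$. The MPM decision $\hat x_i$ is 1 if $q_i(Hw)\ge1/2$, and 0 otherwise. On a given set of bits, the *hard error* is the average of $\Pr(\hat x_i\ne w_i)$, and the *soft error* is the average of $E|q_i(Hw)-w_i|$. The hard error is at most twice the soft error.

In asymptotic statements, σ and ρ are fixed, $N\to\infty$, and the rate tends to some $R\in(0,1)$. We put $\kappa=1-R$.

## III. Distribution of the Syndrome

### A. Two Noise Operators

For functions on $\mathbb F_2^K$, the average $\langle\cdot\rangle$ and the norms $\|\cdot\|_p$ refer to the uniform distribution $U$. Let $\chi_u(y)=(-1)^{u\cdot y}$. Noise on the checks acts by

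$$Tg(y)=E_{n\sim Q}\,g(y+n),\qquad T\chi_u=(\tanh\rho)^{|u|}\chi_u .$$

Let $X_i$ be translation by the $i$th column of $H$. The operators $\nabla_i=(1-X_i)/2$ are commuting orthogonal projections. Put $L=\sum_i\nabla_i$, and $\nabla_v=\prod_{i\in v}\nabla_i$ for $v\subset\{1,\dots,N\}$.

Let $P_s=\mathrm{Bern}((1-e^{-s})/2)^N$, and define $s_0$ by $P_{s_0}=P$. Let $f_s$ be the density of $Hx$ with respect to $U$ when $x\sim P_s$. It is positive for $s>0$, and

$$f_{s+\tau}=e^{-\tau L}f_s .$$

We write $f=f_{s_0}$, so that $Tf=2^KZ$. The *deficiency* of the syndrome is

$$\mathcal D=\langle f\ln f\rangle=K\ln2-Nh(\sigma)+S(w|Hw).\tag{2}$$

### B. Lower Tail of the Normalization Factor

*Proposition 1:* For every $\lambda>0$, $\Pr(2^KZ(Hw)<\lambda)\le\lambda$. The Kullback–Leibler divergence of the law of $Hw$ from $Z$ is at most $\mathcal D+1$.

*Proof:* Let $g=f\,1\{Tf<\lambda\}$. The operator $T$ is positive semidefinite, fixes constants, and preserves order. Hence

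$$\langle g\rangle^2\le\langle g\,Tg\rangle\le\langle g\,Tf\rangle\le\lambda\langle g\rangle ,$$

which is the first claim. Integrating it gives $-\langle f\ln Tf\rangle\le1$. The divergence equals $\mathcal D-\langle f\ln Tf\rangle$. ■

### C. From Entropy to Higher Moments

A small deficiency does not make the higher moments of $f$ small. We show that a little additional noise does so for moments of order near 1. The proof adapts Gross's differentiation argument [14]. For Rényi smoothing of codes in general, see [15].

*Proposition 2:* Let $A=e^{6\beta}$. If $0<\gamma\le1$ and $s\ge s_0+A\gamma$, then $\|f_s\|_{1+\gamma}\le e^{\mathcal D}$.

*Proof:* For $s\ge s_0$, put

$$\Lambda(\gamma,s)=\frac1\gamma\ln\langle f_s^{1+\gamma}\rangle,\qquad \ell_i=\ln\frac{X_if_s}{f_s},\qquad \mathcal J=\frac{\sum_i\langle f_s^{1+\gamma}\ell_i^2\rangle}{\langle f_s^{1+\gamma}\rangle}.$$

Flipping one bit changes $P_s(x)$ by a factor of at most $e^{2\beta}$, so $|\ell_i|\le2\beta$.

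Let $g(x)=f_s(Hx)^\gamma$ with $x\sim P_s$. Then $\partial_\gamma\Lambda=\mathrm{Ent}(g)/(\gamma^2Eg)$. The covariance of $g$ and $\ln g$ over the $i$th bit alone is at most

$$\tfrac14\,g\,(e^{\gamma\ell_i}-1)\gamma\ell_i\le\tfrac14e^{2\beta}\gamma^2g\,\ell_i^2 .$$

Tensorization of entropy (A1) gives $\partial_\gamma\Lambda\le e^{2\beta}\mathcal J/4$.

Next, $\partial_sf_s=-Lf_s$, and

$$\langle f_s^\gamma\nabla_if_s\rangle=\tfrac14\big\langle f_s^{1+\gamma}(1-e^{\gamma\ell_i})(1-e^{\ell_i})\big\rangle\ge\tfrac\gamma4e^{-4\beta}\langle f_s^{1+\gamma}\ell_i^2\rangle .$$

Thus $\partial_s\Lambda\le-e^{-4\beta}\mathcal J/4$. It follows that Λ is nonincreasing in $s$, and that $\Lambda(\gamma,s_0+A\gamma)$ is nonincreasing in γ. The latter tends to $\mathcal D$ as $\gamma\to0$. Hence $\langle f_s^{1+\gamma}\rangle\le e^{\gamma\mathcal D}$ for $s\ge s_0+A\gamma$. ■

## IV. Analysis of Hard Decisions for Arbitrary Matrices

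### A. Framework of the Analysis

We construct a statistic that is large whenever a posterior sample is correlated with the noise. Proposition 2 will show that it is small once a little more noise is added. The statistic is also nearly a polynomial of low degree in the amount of added noise, so it cannot change that quickly.

Fix $0<\theta\le1/2$, and put

$$k=\big\lceil e^{2\rho}\ln(e^3/\theta)\big\rceil .$$

Then $k\ge4$, $\theta\ge e^{-k}$, and $(\tanh\rho)^k\le\theta e^{-3}$. Let $\eta_0=k^{-C_0k}$, where the large constant $C_0=C_0(\sigma)$ is chosen last. The constants $C,c$ in subsections B and C do not depend on it. For large $N$, take an even integer $m$ with $\eta=m/N\in[\eta_0,2\eta_0]$. We may assume $2k\eta\le1$ and $\eta\le4\beta^2$. Suppose that

$$\mathcal D\le\frac{\theta\eta_0^2}{16\beta^2}N .\tag{3}$$

In particular, $\mathcal D\le m$.

Define the overlap of two words and the mean square displacement of the marginals by

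$$\Omega(w,x)=\frac1N\sum_i(w_i-\sigma)(x_i-\sigma),\qquad V(y)=\frac1N\sum_i(q_i(y)-\sigma)^2 .$$

For an $m$-tuple $I$ of bit positions, let $\bar x_I=\prod_{j=1}^m(x_{I_j}-\sigma)$ and $\phi_I(y)=\sum_xq(x|y)\bar x_I$. Let $p_I$ be the part of $T\phi_I$ of Fourier degree at most $km$. Since $|\phi_I|\le1$,

$$\|p_I\|_2\le1,\qquad\|T\phi_I-p_I\|_2\le(\theta e^{-3})^m .\tag{4}$$

Put

$$G_0(w,y)=N^{-m}\sum_I\bar w_I\,T\phi_I(y),\qquad G(w,y)=N^{-m}\sum_I\bar w_I\,p_I(y).$$

Expanding the power of Ω shows that

$$G_0(w,y)=E_{n\sim Q}\,E_{x\sim q(\cdot|y+n)}\,\Omega(w,x)^m .\tag{5}$$

Our statistic is

$$\Phi(\tau)=E\,G(w,Hw+Hw')^2,\qquad\tau\ge0,$$

where $w\sim P$ and $w'\sim P_\tau$ are independent.

### B. Effect of Additional Noise

Let $0<\gamma\le1/(A+1)$ and $\tau\ge(A+1)\gamma$. We have

$$\Phi(\tau)=\big\langle E_w[G(w,y)^2f_\tau(y+Hw)]\big\rangle .$$

We expand $f_\tau(y+Hw)$ in the orthonormal basis $\prod_{i\in v}\hat w_i$ of $L^2(P)$, where $\hat w_i=(w_i-\sigma)/\sqrt{\sigma(1-\sigma)}$. With $b=2e^{s_0}\sqrt{\sigma(1-\sigma)}$,

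$$E[X_i^{w_i}]=e^{-s_0\nabla_i},\qquad E[\hat w_iX_i^{w_i}]=-b\nabla_ie^{-s_0\nabla_i}.$$

The coefficient indexed by $v$ is therefore $(-b)^{|v|}\nabla_vf_{s_0+\tau}(y)$. The function $G^2$ has degree at most $2m$ in $w$, so only the terms with $|v|\le2m$ contribute. Put

$$\Gamma(y)^2=\sum_{|v|\le2m}b^{2|v|}\big(\nabla_vf_{s_0+\tau}(y)\big)^2,\qquad p=2+\frac2\gamma\ge4 .$$

The Cauchy–Schwarz inequality in $w$, followed by Hölder's inequality in $y$, gives

$$\Phi(\tau)\le\|G\|^2_{L^p(P\times U)}\,\|\Gamma\|_{1+\gamma}.\tag{6}$$

*1) The first factor:* For fixed $w$, the function $G(w,\cdot)$ is the orthogonal projection of $G_0(w,\cdot)$ onto degrees at most $km$. By hypercontractivity (A2),

$$\|G(w,\cdot)\|_p\le(3/\gamma)^{km/2}\|G_0(w,\cdot)\|_2\le(3/\gamma)^{km/2}\|G_0(w,\cdot)\|_p .$$

Under $P\times U$, the word $x$ in (5) is independent of $w$. Jensen's inequality and (A3) give

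$$\|G_0\|_{L^p(P\times U)}\le\max_x\|\Omega(\cdot,x)\|_{L^{pm}(P)}^m\le(C\eta/\gamma)^{m/2}.$$

*2) The second factor:* For independent uniform signs $\epsilon_i$, let

$$\mathcal M_\epsilon=\prod_i(1+\gamma\epsilon_i\nabla_i)e^{-\gamma\nabla_i}.$$

Since $0\le(1\pm\gamma)e^{-\gamma}\le1$, each factor is a convex combination of $1$ and $X_i$. Thus $\mathcal M_\epsilon$ is a contraction of $L^{1+\gamma}$. For $g=f_{s_0+\tau-\gamma}$,

$$\mathcal M_\epsilon g=\sum_v\gamma^{|v|}\Big(\prod_{i\in v}\epsilon_i\Big)\nabla_vf_{s_0+\tau}.$$

Applying (A2) in the variables ε gives, at every $y$,

$$\Big(\sum_v\gamma^{3|v|}(\nabla_vf_{s_0+\tau})^2\Big)^{(1+\gamma)/2}\le E_\epsilon|\mathcal M_\epsilon g|^{1+\gamma}.$$

We average over $y$ and apply Proposition 2 to $g$. This yields $\|\Gamma\|_{1+\gamma}\le(C\gamma^{-3})^me^{\mathcal D}$.

Inserting both estimates in (6) and using $\mathcal D\le m$, we obtain

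$$\Phi(\tau)\le(3/\gamma)^{km}(C\eta/\gamma^4)^m\qquad\text{for }\tau\ge(A+1)\gamma .\tag{7}$$

### C. Extrapolation to Zero Additional Noise

The Fourier expansion in $y$ gives

$$\Phi(\tau)=N^{-2m}\sum_{I,I'}\sum_{|u|\le2km}\langle p_Ip_{I'}\chi_u\rangle\;E[\bar w_I\bar w_{I'}\chi_u(Hw)]\;e^{-\tau|u^TH|}.$$

By (4), the first factor in each term has modulus at most 1. The second has modulus at most $e^{-s_0(|u^TH|-2m)}$, because the bits of $w$ are independent and $\bar w_I\bar w_{I'}$ involves at most $2m$ of them. The number of vectors $u$ is at most $(eN/2km)^{2km}\le\eta^{-2km}$. Put

$$r=2m+\big\lceil(2k+1)m\ln(1/\eta)/s_0\big\rceil\le Ckm\ln(1/\eta).$$

The terms with $|u^TH|>r$ have total modulus at most $\eta^m$. Hence there is a polynomial Θ of degree at most $r$ with

$$|\Phi(\tau)-\Theta(e^{-\tau})|\le\eta^m\qquad\text{for all }\tau\ge0 .$$

By (7), Θ is small on $[0,e^{-(A+1)\gamma}]$. We extrapolate with Chebyshev polynomials, a device familiar from approximate inclusion–exclusion [16]. By (A4), $|\Theta(1)|$ exceeds the maximum of $|\Theta|$ on this interval by a factor of at most $\exp\big(r\sqrt{8(A+1)\gamma}\big)$. Choose $\gamma=c/k^2$, with $c$ so small that this factor is at most $\eta^{-m/2}$. Then

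$$\Phi(0)\le\big(k^{Ck}\sqrt\eta\,\big)^m .\tag{8}$$

### D. Collapse of the Marginals

Draw $w\sim P$ and $n\sim Q$ independently, and then $x\sim q(\cdot|Hw+n)$. Put $a=\exp(-\eta^2N/4\beta^2)$, so that $e^{-m}\le a\le1/2$ for large $N$. We claim that

$$\Pr(\Omega(w,x)\ge\theta)\le a .\tag{9}$$

Suppose that (9) fails, and let $\mathcal E$ be the event $f(Hw)\le e^{2m}$. The function $\ln f(Hw)$ has mean $\mathcal D\le m$, and one bit changes it by at most $2\beta$. By (A3), $\Pr(\mathcal E^c)\le a^2$. Since $m$ is even, (5) gives

$$E[1_{\mathcal E}G_0(w,Hw)]\ge\theta^m(a-a^2)\ge\tfrac12\theta^me^{-m}.$$

The function $f\,1\{f\le e^{2m}\}$ has $L^2$ norm at most $e^m$. Hence, by (4),

$$E\big[1_{\mathcal E}\,|G-G_0|(w,Hw)\big]\le\theta^me^{-2m}\le\tfrac14\theta^me^{-m}.$$

It follows that

$$\Phi(0)\ge\big(\tfrac14\theta^me^{-m}\big)^2\ge(e^{-2k}/30)^m .$$

For large $C_0$ this contradicts (8), which proves (9).

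Given $Hw+n=y$, the words $w$ and $x$ are independent samples from $q(\cdot|y)$. The conditional mean of Ω is therefore $V(y)$. Since $\Omega\le1$, the event $\Omega\ge\theta$ has conditional probability at least θ on $B=\{y:V(y)\ge2\theta\}$. By (9), $Z(B)\le a/\theta$.

It remains to pass from $Hw+n$ to $Hw$. Proposition 1, data processing for the indicator of $B$, and (3) give

$$\Pr(Hw\in B)\le\frac{\mathcal D+1+\ln2}{\ln(\theta/a)}\le\theta$$

for large $N$. Finally, $V\le1$, and the right side of (3) is at least $k^{-Ck}N$. We have proved the following.

*Theorem 1:* Let $\rho>0$, $0<\theta\le1/2$, and $k=\lceil e^{2\rho}\ln(e^3/\theta)\rceil$. There is $C=C(\sigma)$ such that, for $N\ge N_0(\sigma,\rho,\theta)$, every full-rank matrix with $\mathcal D\le k^{-Ck}N$ satisfies

$$E\,\frac1N\sum_{i=1}^N\big(q_i(Hw)-\sigma\big)^2\le3\theta .$$

The same bound holds with $Hw+n$ in place of $Hw$, where $n\sim Q$ is independent of $w$.

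In the last assertion, the $q_i$ are the true posterior marginals. Thus, if a linear map compresses a Bernoulli source sufficiently close to its entropy, no decoder can learn much about a typical source bit after a fixed amount of independent noise is added to the output.

### E. Gap to Capacity

Suppose that the hard error on the information bits tends to zero, and that $R\ge R_{\rm Sh}/2$. The information part of $w$ and the syndrome together determine $w$. Fano's inequality therefore gives $S(w|Hw)=o(N)$, and (2) becomes

$$\mathcal D=N(R_{\rm Sh}-R)\ln2+o(N).$$

Take $\theta=\sigma R_{\rm Sh}(1/2-\sigma)^2/12$. If $R_{\rm Sh}-R<k^{-Ck}$, Theorem 1 applies. The expected number of indices with $\hat x_i=1$ is then at most

$$\frac{3\theta N}{(1/2-\sigma)^2}=\frac{\sigma R_{\rm Sh}N}4\le\frac{\sigma M}2+o(N).$$

But the information bits contain $\sigma M$ errors on average, a contradiction. Here $k\le Ce^{2\rho}$, and the case $R<R_{\rm Sh}/2$ is covered by enlarging the constant below.

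*Theorem 2:* Let $\rho>0$. If a sequence of full-rank parity-check matrices of limiting rate $R\in(0,1)$ has vanishing hard error on the information bits, then

$$R\le R_{\rm Sh}-\exp\big(-C(1+\rho)e^{2\rho}\big),\qquad C=C(\sigma).$$

In particular, the heuristic sufficient condition of [1, Appendix II-B] cannot hold at all rates below capacity.

## V. Analysis of Soft Outputs

### A. Restricted Normalization Factors

From now on, $x$ is drawn from $q(\cdot|Hw)$, and $z=w+x$. The soft error is the average of $\Pr(z_i=1)$. Write $\sigma*t=\sigma(1-t)+t(1-\sigma)$, and put

$$\Delta=d(\sigma\|\sigma*\nu).$$

For $0\le\zeta\le1$, define

$$\psi(\zeta)=\min\Big\{E\ln\frac{P(w_1)}{P(w_1+z_1)}+I(w_1;z_1)\Big\}.$$

The minimum is over joint laws of two bits with $w_1\sim\mathrm{Bern}(\sigma)$ and $z_1\sim\mathrm{Bern}(\zeta)$. Here $I(\cdot\,;\cdot)$ is mutual information, and $P$ also denotes its own marginals. The Gibbs variational principle gives

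$$\min_\zeta\{\psi(\zeta)+d(\zeta\|t)\}=d(\sigma\|\sigma*t).\tag{10}$$

Taking $t=\zeta$ and using Pinsker's inequality, we get

$$\psi(\zeta)\ge2(1-2\sigma)^2\zeta^2 .\tag{11}$$

Mutual information is convex in the channel, so ψ is convex. Since $\psi(0)=0$, it is nondecreasing, and it is continuous on $[0,1/2]$.

*Proposition 3:* Let $\mathcal A\subset\mathbb F_2^N$ and $J\subset\{1,\dots,N\}$ depend on $N$, with $|J|/N\to j$. Suppose that:

1) every coset of $\ker H$ contains at most $e^{o(N)}$ words of $\mathcal A$;
2) the words of $\mathcal A$ have at most $e^{o(N)}$ distinct restrictions to the complement of $J$;
3) $\Pr(z\in\mathcal A)$ does not tend to zero.

Then there are $\zeta,t\in[0,1/2]$ with

$$\kappa h(t)\le jh(\zeta),\qquad\kappa\ln2\ge h(\sigma)+j\psi(\zeta)+\kappa\,d(t\|\nu).\tag{12}$$

*Proof:* Put $Z_{\mathcal A}(w)=\sum_{z\in\mathcal A}P(w+z)Q(Hz)$. Along a subsequence, $Z_{\mathcal A}(w)/Z(Hw)$ is bounded below with probability bounded below. By Proposition 1, $Z(Hw)\ge2^{-K}/N$ with probability tending to one. One bit of $w$ changes $\ln Z_{\mathcal A}$ by at most $2\beta$, so (A3) gives

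$$-E\ln Z_{\mathcal A}\le K\ln2+o(N).\tag{13}$$

Given $w$, draw $z'\in\mathcal A$ with probability proportional to its term in $Z_{\mathcal A}(w)$, and put $n'=Hz'$. Since $S(z'|w)=S(n')+S(z'|n')-I(w;z')$,

$$-E\ln Z_{\mathcal A}=\big[-E\ln P(w+z')+I(w;z')\big]+\big[-E\ln Q(n')-S(n')\big]-S(z'|n').$$

The last term is $o(N)$ by 1).

The bits of $w$ are independent, so $I(w;z')\ge\sum_iI(w_i;z_i')$. Let ζ be the smaller of $1/2$ and the average of $\Pr(z_i'=1)$ over $J$, with $\zeta=0$ if $J$ is empty. By the properties of ψ, the first bracket is at least $Nh(\sigma)+|J|\psi(\zeta)$.

Define $t\le1/2$ by $S(n')=Kh(t)$. Subadditivity of entropy and concavity of $h$ give $E|n'|\ge Kt$. Since $\nu<1/2$, the second bracket is at least $K\,d(t\|\nu)$.

Finally, 2) gives $Kh(t)\le S(z')\le|J|h(\zeta)+o(N)$. We combine these bounds with (13) and pass to a subsequence on which ζ and $t$ converge. ■

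### B. Upper Bound on the Rate

Suppose that the soft error on the information bits tends to zero. Let $\mathcal A$ consist of the words with at most $\varepsilon_NM$ ones among the information bits. If $\varepsilon_N\to0$ slowly enough, then $\Pr(z\in\mathcal A)\to1$. Let $J$ be the last $K$ positions. Condition 2) is immediate, and condition 1) follows from it because $H_2$ is invertible.

Here $j=\kappa$, so (12) gives $t\le\zeta$. By (10),

$$\psi(\zeta)+d(t\|\nu)\ge\psi(t)+d(t\|\nu)\ge\Delta .$$

Therefore $\kappa\ln2\ge h(\sigma)+\kappa\Delta$, that is,

$$R\le R^*(\sigma,\rho):=1-\frac{h(\sigma)}{\ln2-\Delta}.\tag{14}$$

Since $\sigma<\sigma*\nu<1/2$, we have $h(\sigma)+\Delta<\ln2$, so $R^*>0$.

### C. Matrices That Approach the Bound

Take $H_2$ to be the identity. Let the entries of $H_1$ be independent $\mathrm{Bern}(\lambda_N/M)$, where $\lambda_N\le M/2$ tends to infinity. The argument is a standard first-moment calculation, of the kind used for likelihood decoders [10].

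Write $w=(w^{(1)},w^{(2)})$ and $z=(z^{(1)},z^{(2)})$ according to the two blocks of $H$. After summation over $z^{(2)}$, the unnormalized weight of $z^{(1)}$ is

$$P(w^{(1)}+z^{(1)})\,P'(w^{(2)}+H_1z^{(1)}),\qquad P'=\mathrm{Bern}(\sigma*\nu)^K .$$

By the law of large numbers, the weight of $z^{(1)}=0$ is $\exp(-Nh(\sigma)-K\Delta+o(N))$ in probability. For $R<R^*$, this exceeds $2^{-K}$ by an exponential factor.

Fix $\varepsilon>0$. If $|z^{(1)}|\ge\varepsilon M$, the bits of $H_1z^{(1)}$ are independent with bias at most $e^{-2\varepsilon\lambda_N}$. The expected total weight of all such $z^{(1)}$ is therefore at most

$$2^{-K}(1+e^{-2\varepsilon\lambda_N})^K=2^{-K}e^{o(N)}.$$

By Markov's inequality, their posterior probability tends to zero. So does the soft error on the information bits. With high probability, the average row weight is at most $2\lambda_N+1$.

For $\lambda_N=M/2$, the same calculation covers every $z^{(1)}\ne0$, so the posterior probability of $z^{(1)}=0$ tends to one. Given $z^{(1)}=0$, each bit of $z^{(2)}$ has odds at most $e^{2\beta-2\rho}$ of being 1. If $\rho>\beta$, all $N$ hard decisions are then correct. We collect these results.

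*Theorem 3:* For every $\rho>0$, the supremum of the rates of full-rank parity-check matrices with vanishing soft error on the information bits is $R^*(\sigma,\rho)$. Every positive rate below $R^*$ is attained by matrices with $H_2$ equal to the identity and average row weight growing arbitrarily slowly. If $\rho>\beta$ and $H_1$ is instead uniformly random, all $N$ hard decisions are also correct with probability tending to one. As $\rho\to\infty$,

$$R_{\rm Sh}-R^*\sim\frac{h(\sigma)}{(\ln2)^2}\,\frac{(1-2\sigma)^2}{2\sigma(1-\sigma)}\,e^{-4\rho}.$$

Accurate soft outputs on *all* bits cost more. In that case Proposition 3 applies to a ball of radius $o(N)$ with $J$ empty. It gives $t=0$ and $\kappa\ln(1+\tanh\rho)\ge h(\sigma)$, a loss of at least $ce^{-2\rho}$.

## VI. Hard Decisions for List-Optimal Codes

Call a sequence of codes of limiting rate $R$ *list-optimal* if, whenever $\zeta<1/2$ and $h(\zeta)<\kappa\ln2$, every Hamming ball of radius $\zeta N$ contains at most $e^{o(N)}$ codewords. This is a property of the code alone. For each such ζ, a uniformly random linear code has bounded list size with probability tending to one [17].

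Take any full-rank parity-check matrices of such codes, and suppose that the hard error on all $N$ bits tends to zero. By Theorem 2, $\kappa\ln2\ge h(\sigma)$. Put $\alpha=\sigma(1/2-\sigma)/2$, define $\zeta_0<1/2$ by $h(\zeta_0)=\kappa\ln2-\alpha^2$, and let

$$\mathcal A=\{z:\min(|z|,N-|z|)\le\zeta_0N\}.$$

### A. Words Outside $\mathcal A$

Let $\zeta_0N<l<(1-\zeta_0)N$. By (A5) and list-optimality, every coset contains at most

$$\binom Nl2^{-K}e^{\alpha^2N+o(N)}$$

words of weight $l$. Call a pair $(w,x)$ *aligned* if $\sum_iw_ix_i\ge(\sigma^2+\alpha)N$, and put

$$\pi(z)=\sum_wP(w)P(w+z)\,1\{(w,w+z)\text{ is aligned}\}.$$

This depends only on $|z|$, and $\sum_z\pi(z)\le e^{-2\alpha^2N}$ by (A3). Summing coset by coset, we get

$$\sum_{z\notin\mathcal A}\pi(z)Q(Hz)\le2^{-K}e^{-\alpha^2N+o(N)}.$$

The left side is the expected contribution to $Z(Hw)$ of aligned pairs with $z\notin\mathcal A$. By Markov's inequality and Proposition 1, the probability that the posterior sample forms such a pair tends to zero.

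### B. Words Inside $\mathcal A$

If $\Pr(z\in\mathcal A)$ also tended to zero, we would have $E\sum_iw_ix_i\le(\sigma^2+\alpha+o(1))N$. On the other hand, a correct decision at a position with $w_i=1$ requires $q_i\ge1/2$, so $E\sum_iw_ix_i\ge\sigma N/2-o(N)$. These bounds are incompatible, since $\sigma^2+\alpha<\sigma/2$.

Proposition 3 therefore applies with $J=\{1,\dots,N\}$. It gives

$$(R_{\rm Sh}-R)\ln2\ge\psi(\zeta)+\kappa\,d(t\|\nu),\qquad h(\zeta)\ge\kappa h(t).$$

If $t\le\nu/2$, Pinsker's inequality gives $d(t\|\nu)\ge\nu^2/2$. Otherwise, we use

$$h(\lambda t)\le\lambda t\ln\frac e{\lambda t}\le\lambda\Big(1+2\ln\frac e\lambda\Big)h(t),\qquad0<\lambda\le1 .$$

Since $\kappa\ge h(\sigma)/\ln2$, this forces $\zeta\ge ct\ge c\nu/2$. Then (11) gives $\psi(\zeta)\ge c\nu^2$. In both cases the gap is at least $c\nu^2$, and $\nu\ge e^{-2\rho}/2$.

Finally, the dense ensemble of section V-C is the uniform ensemble of linear codes, conditioned on the first $M$ positions forming an information set. That event has probability greater than $1/4$. A diagonal choice over ζ therefore yields a list-optimal sequence with the properties stated in Theorem 3.

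*Theorem 4:* Let $\rho>0$. If full-rank parity-check matrices of a list-optimal sequence of codes have vanishing hard error on all $N$ bits, then

$$R\le R_{\rm Sh}-ce^{-4\rho},\qquad c=c(\sigma)>0 .$$

For $\rho>\beta$, every positive rate below $R^*$ is attained in this class. Its smallest gap to capacity is therefore of order $e^{-4\rho}$ as $\rho\to\infty$.

## VII. Discussion and Conclusion

The soft constraint of [1] can be used with a strength independent of the code length, but on the BSC it always costs rate. To have accurate soft outputs on the information bits at a gap δ from capacity, a strength $\rho=\frac14\ln(1/\delta)+O(1)$ is necessary and, with suitable matrices, sufficient. The same holds for hard decisions on all bits of list-optimal codes.

For hard decisions with unrestricted codes, we have proved only that $\rho\ge(\frac12-o(1))\ln\ln(1/\delta)$ is necessary. The loss comes from the factor $(3/\gamma)^{km}$ in (7). We expect that $R^*$ is the limit in this case too, but we have not proved it.

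All results concern the exact marginals of (1), which iterative decoding aims to approximate. They do not bound the iterative algorithm itself. The full-rank assumption, which is that of [1], cannot simply be dropped, because repeating every row multiplies the effective ρ without changing the code. Other channels remain to be studied.

## Appendix: Standard Inequalities

**(A1) Tensorization** [18]. Let $g$ be a positive function of independent bits, and $\mathrm{Ent}(g)=E[g\ln g]-Eg\ln Eg$. Then

$$\mathrm{Ent}(g)\le\sum_iE\,\mathrm{Ent}_i(g)\le\sum_iE\,\mathrm{Cov}_i(g,\ln g),$$

where the subscript $i$ means that only bit $i$ is averaged.

**(A2) Bonami's hypercontractive inequality** [19]. On the uniform cube, $\sum_v\gamma^{|v|}\hat g(v)^2\le\|g\|_{1+\gamma}^2$ for $0\le\gamma\le1$. If $g$ has degree at most $r$ and $p\ge2$, then $\|g\|_p\le(p-1)^{r/2}\|g\|_2$.

**(A3) Bounded differences** [18]. If each of $N$ independent bits changes $g$ by at most $b$, then each tail of $g-Eg$ at distance $t$ has probability at most $\exp(-2t^2/Nb^2)$. Consequently $\|g-Eg\|_p\le Cb\sqrt{pN}$ for $p\ge1$.

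**(A4) Chebyshev extrapolation** [20]. A real polynomial of degree at most $r$ that is bounded by 1 in modulus on $[-1,1]$ has modulus at most $\cosh(r\operatorname{arcosh}(1+t))\le e^{r\sqrt{2t}}$ at $1+t$, for $t\ge0$.

**(A5) Type covering** [21]. Fix $0<\zeta_0<1/2$. For $\zeta_0N\le l\le(1-\zeta_0)N$, the words of weight $l$ can be covered by $\exp\big(N(h(l/N)-h(\zeta_0))+o(N)\big)$ Hamming balls of radius $\zeta_0N$, uniformly in $l$.
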